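# Sharp Particle Errors for Particle Gradient Descent, and a Connection with Random Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the finite-particle term in the error bound of Caprio, Kuntz, Power and Johansen (2025) for particle gradient descent (PGD) can be lowered. For $\lambda$-strongly log-concave models with condition number $\kappa$ and $d_x$ latent variables, their bound leaves a squared error of order $\kappa^2d_x/(\lambda N)$ with $N$ particles, whatever the number of parameters. We first reduce this to $d_x\min\{1,\kappa/N\}/\lambda$, and construct models attaining the new bound up to a universal constant whenever $d_x\ge\min\{\kappa,N\}$. We then show that the condition number can be removed altogether, at the price of a slower rate. For fixed $d_x$, the worst squared error over all condition numbers is $N^{-2/(d_x+1)}/\lambda$ up to logarithms. The upper bound comes from a new inequality controlling PGD's error by a coding regret. The lower bound comes from models whose parameters overfit the convex hull of the particles.

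## 1. Introduction

Consider a model $p_\theta(x,y)$ with parameters $\theta\in\mathbb R^{d_\theta}$, latent variables $x\in\mathbb R^{d_x}$ and fixed data $y$, and set $\ell(\theta,x):=\log p_\theta(x,y)$. We seek the maximizer $\theta_*$ of the marginal likelihood $p_\theta(y)$ and the posterior $\pi:=p_{\theta_*}(\cdot\,|\,y)$. PGD (Kuntz et al., 2023) approximates both by iterating

$$\Theta_{k+1}=\Theta_k+\frac hN\sum_{n=1}^N\nabla_\theta\ell(\Theta_k,X_k^n),\qquad X^n_{k+1}=X^n_k+h\nabla_x\ell(\Theta_k,X^n_k)+\sqrt{2h}\,W^n_k.\tag{1}$$

Here the $W_k^n$ are independent standard Gaussians, $\Theta_0=\theta_0$, and the $X_0^n$ are i.i.d. with a law $q_0$ having finite second moments.

Let $Q_K^N$ be the particles' empirical distribution after $K$ steps, and $Q^N_*$ that of $N$ independent draws from $\pi$. Following Caprio et al. (2025), we measure the error by

$$\mathsf e_K^2:=\inf\ \mathbb E\big[|\Theta_K-\theta_*|^2+W_2(Q_K^N,Q_*^N)^2\big],$$

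where the infimum is over couplings of the algorithm with the draws.

Suppose that $\ell$ is $\lambda$-strongly concave with an $L$-Lipschitz gradient. Small steps and long runs remove every source of error except the finiteness of $N$. We call what remains the *error floor*:

$$\mathcal E_N(\ell):=\lambda\,\limsup_{h\to0}\,\limsup_{K\to\infty}\,\mathsf e_K^2 .$$

Let $\mathcal E_N(d_x,\kappa)$ be its supremum over all $d_\theta$ and all models with $L/\lambda\le\kappa$, and put $\mathcal E_N(d_x,\infty):=\sup_\kappa\mathcal E_N(d_x,\kappa)$. Corollary 10 of Caprio et al. (2025) gives

$$\mathcal E_N(d_x,\kappa)\le 4\kappa^2d_x/N.\tag{2}$$

Because $d_\theta$ does not appear in it, (2) applies to heavily parametrized models. We ask how good a bound with this property can be, and give two answers:

$$\mathcal E_N(d_x,\kappa)\asymp d_x\min\{1,\kappa/N\}\qquad\text{if }\kappa\ge2\text{ and }d_x\ge\min\{\kappa,N\},\tag{3}$$

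$$\mathcal E_N(d_x,\infty)=N^{-2/(d_x+1)}\ \text{ up to logarithms}\qquad\text{for each fixed }d_x.\tag{4}$$

The constants in (3) are universal. Thus, in high dimensions, exactly one factor of $\kappa$ in (2) is superfluous. By (4), the floor also vanishes uniformly over all condition numbers, although the Monte Carlo rate is then lost as soon as $d_x\ge2$. Both lower bounds hold for the parameter error alone.

### 1.1 Related Literature

Akyildiz et al. (2025) add noise to the parameter update and obtain a squared parameter error of $2d_\theta/(\lambda N)$. This is free of $\kappa$ but grows with $d_\theta$. Zhang and Akyildiz (2026) and Sharrock and Akyildiz (2026) prove upper bounds for generalizations of PGD in terms of a gradient variance. Arnese and Lacker (2026) find sharp rates in $N$ for a fixed mean-field Langevin dynamics, whereas we consider the worst case over models. We know of no earlier lower bound for PGD of the form (3) or (4), nor of an upper bound on its floor that is uniform in both $\kappa$ and $d_\theta$ and vanishes with $N$.

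We do not pursue the optimal dependence on $h$. For the unadjusted Langevin algorithm, Pedrotti and Whalley (2026) show that it is linear.

Our proof of (4) borrows the one-step analysis of Durmus et al. (2019), and tools from log-concave density estimation (Kim and Samworth, 2016; Kur et al., 2019). Other borrowed ideas are credited where they are used.

### 1.2 Paper Structure

Section 2 establishes (3), and Section 3 establishes (4). Section 4 describes what remains open. The longer proofs are in the appendices.

## 2. The Optimal Dependence on the Condition Number

We first express the floor through the equilibrium of the continuous-time particle system (Section 2.1), and then bound it from both sides (Section 2.2).

**Notation and Assumptions.** We write $d:=d_x$, $U:=-\ell$, $\rho_\theta:=e^{-U(\theta,\cdot)}$, $Z_\theta:=\int\rho_\theta$ and $\pi_\theta:=\rho_\theta/Z_\theta$. The following holds throughout, with $\kappa:=L/\lambda$.

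**Assumption 1.** *$U$ is $\lambda$-strongly convex and $\nabla U$ is $L$-Lipschitz.*

Every such $U$ comes from a model: take $p_\theta(x,y):=\rho_\theta(x)e^{-2Z_\theta|y|}$ with $y\in\mathbb R$, and observe $y=0$.

In proofs, we rescale, translate and add a constant to $U$ so that $\lambda=1$, $\theta_*=0$ and $Z_0=1$. We set $V:=U(0,\cdot)$ and $g:=\nabla_\theta U(0,\cdot)$. Then $\pi=e^{-V}$, and the optimality of $\theta_*$ and integration by parts give

$$\pi(g)=0,\qquad\pi(\nabla V)=0,\qquad\int\langle x,\nabla V(x)\rangle\,\pi(dx)=d.\tag{5}$$

For $\xi=(\theta,x_1,\dots,x_N)$, put

$$|\xi|_N^2:=|\theta|^2+\frac1N\sum_n|x_n|^2,\qquad\bar U(\xi):=\frac1N\sum_nU(\theta,x_n).$$

In this norm, $\bar U$ is $1$-strongly convex, its gradient is $\kappa$-Lipschitz, and the drift in (1) is $-\nabla\bar U$.

### 2.1 The Stationary Particle System

Let $\Xi=(\Theta,X^1,\dots,X^N)$ and $\Xi'=(0,Y^1,\dots,Y^N)$ solve

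$$\begin{aligned}d\Theta&=-\frac1N\sum_n\nabla_\theta U(\Theta,X^n)\,dt,\qquad dX^n=-\nabla_xU(\Theta,X^n)\,dt+\sqrt2\,dW^n,\\ dY^n&=-\nabla V(Y^n)\,dt+\sqrt2\,dW^n.\end{aligned}\tag{6}$$

**Lemma 1 (Reduction to equilibrium).** *The system (6) has a unique invariant law. It has finite second moments, attracts all solutions, and makes the $Y^n$ i.i.d. with law $\pi$. For any coupling of the invariant laws of $\Xi$ and $\Xi'$,*

$$\mathbb E|\Theta|^2\le\mathcal E_N(\ell)\le\mathbb E|\Xi-\Xi'|_N^2.$$

**Proof.** The drift is Lipschitz and strongly dissipative, so solutions driven by the same noise approach each other at rate $e^{-t}$. This gives the claims about the invariant law. The Euler scheme (1) stays within $O(\sqrt h)$ of $\Xi$ in root mean square, uniformly in time (Caprio et al., 2025, proof of Lemma 14). Finally, matching the $n$th particle with the $n$th draw bounds the Wasserstein distance in $\mathsf e_K$. ∎

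For the stationary solution of (6), define $\bar g:=N^{-1}\sum_ng(Y^n)$ and

$$D_n:=\big\langle\nabla U(\Theta,X^n)-\nabla U(0,Y^n),(\Theta,X^n-Y^n)\big\rangle,\qquad D:=\frac1N\sum_nD_n\ge|\Xi-\Xi'|_N^2.$$

The noise cancels in $\Xi-\Xi'$, and $\frac12\frac d{dt}|\Xi-\Xi'|_N^2=-D-\langle\Theta,\bar g\rangle$. Taking expectations and using (5),

$$\mathbb E D=-\mathbb E\langle\Theta,\bar g\rangle\le\sqrt{\mathbb E|\Theta|^2\;\pi(|g|^2)/N}.\tag{7}$$

This inequality drives both the upper and the lower bound below.

### 2.2 Matching Upper and Lower Bounds

**Theorem 2 (Sharp error floor).** *There is a universal $c>0$ such that, for all $d,N\ge1$ and $\kappa\ge2$,*

$$c\,\frac dN\min\{\kappa,N,d\}\le\mathcal E_N(d,\kappa)\le\frac dN\min\{\kappa,2N\}.$$

*The lower bound holds for the parameter error of a model with $d_\theta\le d\min\{\kappa,N,d\}$.*

**Proof.** Let $Y,Y'$ be independent with law $\pi$. The co-coercivity of $\nabla U$ and (5) give

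$$2\pi(|g|^2)=\mathbb E|g(Y)-g(Y')|^2\le\kappa\,\mathbb E\langle\nabla V(Y)-\nabla V(Y'),Y-Y'\rangle=2\kappa d.$$

Since $|\Theta|^2\le|\Xi-\Xi'|^2_N\le D$, inequality (7) yields $\mathbb E|\Xi-\Xi'|_N^2\le\kappa d/N$.

Next, couple $\Xi$ and $\Xi'$ independently. Stationarity gives $\mathbb E\nabla\bar U(\Xi)=0$ and $\mathbb E\langle\nabla\bar U(\Xi),\Xi\rangle_N=d$. By (5), the same identities hold for $\Xi'$. Hence

$$\mathbb E|\Xi-\Xi'|_N^2\le\mathbb E\langle\nabla\bar U(\Xi)-\nabla\bar U(\Xi'),\Xi-\Xi'\rangle_N=2d.$$

Lemma 1 now gives the upper bound. The lower bound is proved in Appendix A. ∎

In particular, if $d\ge\kappa$ and $\epsilon^2<cd$, then $N\asymp\kappa d/\epsilon^2$ particles are necessary and sufficient to guarantee a floor of $\epsilon^2$.

Caprio et al. (2025, Section 4) suggest that their dependence on $d_x$ arises only because they control the particles as well as the parameters. For bounds that are uniform in $d_\theta$, Theorem 2 shows that the parameters alone force it.

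*Connection with covariance estimation.* The extremal model is a product of blocks, each with $k\approx\min\{\kappa,N,d\}$ latent variables and a $k\times k$ matrix of parameters. A block behaves like the problem of learning the covariance of a Gaussian prior. Its score has about $k^2$ fluctuating entries, while its condition number is only $k+1$.

## 3. Error Bounds Free of the Condition Number

For $\kappa\ge N$, the upper bound in Theorem 2 no longer decreases with $N$. To go further, we measure how much the parameters can gain by fitting the particles rather than the posterior (Section 3.1). We then use this measure to find the worst-case rate (Section 3.2).

### 3.1 A Regret Bound for PGD

For $N\ge2$, let $H:=\{x\in(\mathbb R^d)^N:\sum_nx_n=0\}$, with its Lebesgue measure. Define the model's *regret* by

$$R_N:=\log\frac{\int_H\sup_{\theta,a}\prod_n\rho_\theta(a+x_n)\,dx}{\sup_a\int_H\prod_n\rho_{\theta_*}(a+x_n)\,dx}\ \ge0,\tag{8}$$

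where $a$ ranges over $\mathbb R^d$.

**Theorem 3 (Small regret ⇒ small error).** *Let $N\ge2$, $h\le1/L$ and $\mathsf d_0^2:=|\theta_0-\theta_*|^2+W_2(q_0,\pi)^2$. Then, for all $K$,*

$$\mathsf e_K\le\sqrt{2\kappa dh}+\frac{\sqrt{2R_N}+3\sqrt{2d}}{\sqrt{\lambda N}}+\mathsf d_0\,e^{-\lambda hK/2}.$$

The proof is in Appendix B.1. Unlike $\kappa$, the regret is unchanged by invertible affine transformations of $\theta$ or of $x$.

*Connection with universal coding.* The minimax coding regret of a class $\mathcal F$ of densities is

$$\mathcal R_N(\mathcal F):=\log\int\sup_{f\in\mathcal F}\prod_{n=1}^Nf(x_n)\,dx\tag{9}$$

(Shtarkov, 1987). Grünwald and Mehta (2019) use it to bound statistical risk. Definition (8) is a version of (9) in which the particles' centre of mass is treated as one more parameter. Without this change, location models would already contribute a term of order $d\log\kappa$.

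### 3.2 The Worst-Case Rate

**Theorem 4 (Error floor without a condition number).** *For each $d\ge1$ there are $c_d,C_d>0$ such that, for all $N\ge2$,*

$$c_d\,N^{-2/(d+1)}\le\mathcal E_N(d,\infty)\le C_d\,N^{-2/(d+1)}(\log N)^{3/2}.$$

The upper bound follows from Theorem 3 and Lemma 5 below. The lower bound follows from Theorem 2 if $d=1$, and from Lemmas 1 and 6 otherwise.

**Lemma 5 (Bound on the regret).** *For every model and $N\ge2$, $R_N\le C_dN^{(d-1)/(d+1)}(\log N)^{3/2}$. Unless $d=3$, the exponent $3/2$ can be replaced by $1$.*

**Proof.** Joint convexity places suitable translates of all the $\rho_\theta$ under a common envelope, which allows us to use entropy estimates. See Appendix B.2. ∎

**Lemma 6 (An overfitting model).** *For $d\ge2$ and $N\ge1$, there is a model with $\lambda=1$, $\theta_*=0$ and $\kappa\le C_dN^{(d+7)/(d+1)}$ in which one coordinate $S$ of the stationary parameter satisfies $\mathbb ES\ge c_dN^{-1/(d+1)}$.*

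**Proof.** See Appendix B.3. ∎

Lemma 6 concerns a bias, so averaging the iterates does not remove it. It also shows that a bound $\mathcal E_N(d,\kappa)\le C(d)\kappa^\beta/N$ requires $\beta\ge(d-1)/(d+7)$, however large $C(d)$ is. Hence the exponent $\beta=1$ of Theorem 2 is the best one valid in every dimension, even if the constant may depend arbitrarily on $d$.

*Connection with random polytopes.* The convex hull of $N$ uniform points in a ball misses a fraction of order $N^{-2/(d+1)}$ of its volume (Affentranger, 1991). In Lemma 6, $\pi$ is comparable to the uniform distribution on a ball. Fast parameters cut off whichever caps currently contain no particle. In doing so, they all push one slow parameter in the same direction.

*Comparison with exact sampling.* For $d\ge5$, the moment bounds of Fournier and Guillin (2015) give $\lambda\,\mathbb EW_2(Q_*^N,\pi)^2\le C_dN^{-2/d}$ for every model. In the worst case, therefore, PGD's error in a single parameter is of larger order than the entire Wasserstein error of $N$ exact samples.

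## 4. Discussion

Theorems 2 and 4 identify PGD's worst-case error floor in two regimes. In high dimensions, it is set by the variance of the score. In fixed dimension and with poor conditioning, it is set by overfitting, which joint log-concavity limits however many parameters there are.

Two gaps remain. We have not determined the joint dependence on $\kappa$ and $N$ when $d<\min\{\kappa,N\}$. The bounds in Theorem 4 also differ by a logarithmic factor, and we have not tracked their constants' dependence on $d$. Our lower bounds concern the iteration (1), and leave open how much preconditioning can gain.

## Appendix A. Proofs for Section 2

We prove the lower bound in Theorem 2. In this appendix $c,C>0$ are universal constants. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|_1$ the nuclear norm.

Let $k:=\lfloor\min\{\kappa-1,N,d\}\rfloor\ge1$. It suffices to construct a model with $k$ latent variables, at most $k^2$ parameters, $\lambda=1$, $L=k+1$ and

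$$\mathbb E|\Theta|^2\ge ck^2/N.\tag{10}$$

Indeed, take the product of $\lfloor d/k\rfloor$ copies and make the remaining latent variables standard Gaussian. The copies evolve separately under (6), so their squared errors add up to at least $cdk/(2N)$.

### A.1 The Model

For symmetric $k\times k$ matrices $M$ and $p\in\mathbb R^k$, let

$$J(M,p):=\operatorname{tr}M+\frac{|M|^2}{2k}+\frac{|p|^2}2\quad\text{if }M\succeq pp^\top,\qquad J(M,p):=+\infty\quad\text{otherwise}.$$

The constraint set is closed and convex, and $J$ is $1/k$-strongly convex. Its convex conjugate $J^*(\theta,x)$ therefore has a $k$-Lipschitz gradient. On the constraint set $|M|\ge|p|^2$, so

$$J(M,p)\ge\operatorname{tr}(M-pp^\top)+J_0(p),\qquad J_0(p):=\frac32|p|^2+\frac{|p|^4}{2k},\tag{11}$$

with equality if $M=pp^\top$. It follows that

$$J^*(0,x)=J_0^*(x),\qquad\nabla J^*(0,x)=\big(p(x)p(x)^\top,p(x)\big).$$

Here $p(x):=\nabla J_0^*(x)$ is $\frac13$-Lipschitz and solves $(3+2|p|^2/k)\,p=x$.

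Let $\pi\propto\exp(-|x|^2/2-J_0^*(x))$ and $\Sigma:=\pi(pp^\top)$. Up to an additive constant, define

$$U(\theta,x):=\tfrac12|\theta|^2+\tfrac12|x|^2+J^*(\theta,x)-\langle\theta,\Sigma\rangle.$$

This model has $\lambda=1$, $L=k+1$ and $g=pp^\top-\Sigma$. Since $\pi(g)=0$, it has $\theta_*=0$.

If a smooth example is wanted, convolve $U$ with a narrow Gaussian. This preserves $\lambda$ and $L$ and changes $U$ and $\nabla U$ uniformly little. Hence $\theta_*$ and the invariant law also change arbitrarily little.

### A.2 The Size of the Score's Fluctuations

The distribution $\pi$ is rotation invariant and $1$-strongly log-concave, and $|p(x)|\le|x|/3$. Thus $\pi(|p|^{2i})\le Ck^i$ for $i\le5$. By (5) and the Cauchy–Schwarz inequality,

$$\tfrac34k\le\pi(|x|^2)=\pi\big((3+2|p|^2/k)^2|p|^2\big)\le C\sqrt{k\,\pi(|p|^2)},$$

so $\pi(|p|^2)\ge ck$. Consequently,

$$ck^2\le\pi(|g|^2)=\pi(|p|^4)-\frac{\pi(|p|^2)^2}{k}\le Ck^2,\qquad\pi(|g|^4)\le Ck^4,\qquad\sum_i\pi(|\partial_ig|^2)\le Ck^2.\tag{12}$$

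For $k=1$, the first inequality only says that $p^2$ is not constant.

Let $A:=\int_0^1\bar g_t\,dt$ and $r:=k/\sqrt N$. The diffusion $Y^1$ is reversible. The spectral theorem, Jensen's inequality and (12) give, for $t\le1$,

$$\mathbb E\langle g(Y_0^1),g(Y^1_t)\rangle\ge\pi(|g|^2)\exp\Big(-t\,\frac{\sum_i\pi(|\partial_ig|^2)}{\pi(|g|^2)}\Big)\ge ck^2.$$

Hence $\mathbb E|A|^2\ge cr^2$.

By rotation invariance, $\pi(g^2)=\pi(|g|^2)I/k$. We apply Jensen's inequality, expand the fourth power of $\bar g$, and use $\operatorname{tr}(BB'BB')\le\operatorname{tr}(B^2B'^2)$ for symmetric matrices. Since $N\ge k$,

$$\mathbb E\operatorname{tr}A^4\le\mathbb E\operatorname{tr}\bar g^4\le\frac{\pi(|g|^4)}{N^3}+\frac{3\operatorname{tr}(\pi(g^2)^2)}{N^2}\le\frac{Ck^3}{N^2}=\frac{Cr^4}k.$$

Hölder's inequality gives $\mathbb E|A|^2\le(\mathbb E\|A\|_1)^{2/3}(\mathbb E\operatorname{tr}A^4)^{1/3}$. Therefore

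$$\mathbb E\|A\|_1\ge c\sqrt k\,r.\tag{13}$$

### A.3 Proof of (10)

We show that the dynamics cannot cancel these fluctuations while keeping $\Theta$ small. Work with the stationary solution of (6), and put $\varepsilon^2:=\mathbb E|\Theta|^2$. By (7) and (12), $\mathbb ED\le C\varepsilon r$.

Let $(M_n,p_n):=\nabla J^*(\Theta,X^n)$ and $q_n:=p(Y^n)$. Then $(\Theta,X^n)$ is a subgradient of $J$ at $(M_n,p_n)$, and $Y^n=\nabla J_0(q_n)$. Using (11) and the strong convexity of $J_0$,

$$\begin{aligned}D_n&\ge\langle\Theta,M_n-q_nq_n^\top\rangle+\langle X^n-Y^n,p_n-q_n\rangle\\&\ge J(M_n,p_n)-J_0(q_n)-\langle\nabla J_0(q_n),p_n-q_n\rangle\\&\ge\operatorname{tr}(M_n-p_np_n^\top)+|p_n-q_n|^2.\end{aligned}$$

As $M_n-p_np_n^\top$ is positive semidefinite, its trace is its nuclear norm. Thus

$$\|M_n-q_nq_n^\top\|_1\le\operatorname{tr}(M_n-p_np_n^\top)+|p_n-q_n|^2+2|q_n||p_n-q_n|\le D_n+2|q_n|\sqrt{D_n}.$$

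The parameter equation in (6) reads

$$\bar g=-\dot\Theta-\Theta-\frac1N\sum_n(M_n-q_nq_n^\top).$$

Integrate it over $[0,1]$, and use $\|\Theta\|_1\le\sqrt k|\Theta|$ and $\mathbb E|q_n|^2\le Ck$. This gives

$$\mathbb E\|A\|_1\le3\sqrt k\,\varepsilon+\mathbb ED+C\sqrt{k\,\mathbb ED}\le3\sqrt k\,\varepsilon+C\varepsilon r+C\sqrt{k\varepsilon r}.$$

Comparing with (13) and using $r\le\sqrt k$, we obtain $c\le C\varepsilon/r+C\sqrt{\varepsilon/r}$. Hence $\varepsilon\ge cr$, which is (10). ∎

## Appendix B. Proofs for Section 3

In this appendix $c,C>0$ depend only on $d$.

### B.1 Proof of Theorem 3

Decompose a configuration $x\in(\mathbb R^d)^N$ into its mean $\bar x\in\mathbb R^d$ and its projection $x^\perp$ onto $H$.

*A reference distribution.* Let $w$ be the density of $\sqrt N\bar x$ under $\pi^{\otimes N}$:

$$w(\sqrt Na)=\int_H\prod_n\pi(a+x_n)\,dx.$$

Let $u_*=\sqrt Na_*$ be its mode, so that $w(u_*)$ is the denominator in (8). Let $\Pi_u$ be $\pi^{\otimes N}$ conditioned on $\sqrt N\bar x=u$.

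For any $1$-strongly concave log-likelihood,

$$|\theta-\theta_*|^2+W_2(\pi_\theta,\pi_{\theta_*})^2\le2\log(Z_{\theta_*}/Z_\theta).$$

This is the extended Talagrand inequality of Caprio et al. (2025), evaluated at $q=\pi_\theta$. It follows from the strong geodesic convexity of the free energy (their Appendix A.3), which needs no further smoothness.

Apply it to $\pi^{\otimes N}$, viewed as a model with parameter $u$ and latent variable $x^\perp$. We obtain $W_2(\Pi_u,\Pi_{u_*})^2\le2\log(w(u_*)/w(u))$. Integrating against the log-concave density $w$,

$$W_2(\pi^{\otimes N},\Pi_{u_*})^2\le-2\int\langle\nabla\log w(u),u-u_*\rangle\,w(u)\,du=2d.\tag{14}$$

Let $\Xi_\circ:=(0,X_\circ)$ with $X_\circ\sim\Pi_{u_*}$. For a random state $\Xi=(\Theta,X)$, let $\Delta(\Xi)$ be the squared Wasserstein distance, for $|\cdot|_N$, between the laws of $\Xi$ and $\Xi_\circ$. The parameter and the mean of $\Xi_\circ$ are deterministic, so

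$$\Delta(\Xi)=\mathbb E|\Theta|^2+\mathbb E|\bar X-a_*|^2+\frac1NW_2\big(\operatorname{Law}X^\perp,\operatorname{Law}X_\circ^\perp\big)^2.\tag{15}$$

*One step.* As in Durmus et al. (2019), we split the update of $\Xi_k:=(\Theta_k,X_k)$ into the gradient step $\Xi^+:=\Xi_k-h\nabla\bar U(\Xi_k)$ and the addition of noise.

Since $h\le1/\kappa$, we have $\bar U(\Xi^+)\le\bar U(\Xi_k)-\frac h2|\nabla\bar U(\Xi_k)|_N^2$. Expand $|\Xi^+-\Xi_\circ|_N^2$ under an optimal coupling of $\Xi_k$ and $\Xi_\circ$, and use strong convexity. This gives

$$\Delta(\Xi^+)\le(1-h)\Delta(\Xi_k)+2h\,\mathbb E[\bar U(\Xi_\circ)-\bar U(\Xi^+)].$$

The Lipschitz continuity of $\nabla\bar U$ also gives $\mathbb E\bar U(\Xi_{k+1})\le\mathbb E\bar U(\Xi^+)+\kappa dh$.

For the noise, write $\mathcal H(\mu):=\int\mu\log\mu$. If $\mu'=\mu*\mathcal N(0,2hI)$, then

$$W_2(\mu',\nu)^2\le W_2(\mu,\nu)^2+2h[\mathcal H(\nu)-\mathcal H(\mu')]$$

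(Durmus et al., 2019, Lemma 5). We apply this on $H$ to the last term of (15). The noise leaves the first term unchanged and increases the second by $2dh/N$. With

$$\Phi(\Xi):=\mathbb E\bar U(\Xi)+\frac1N\mathcal H(\operatorname{Law}X^\perp),$$

these estimates combine to give

$$\Delta(\Xi_{k+1})\le(1-h)\Delta(\Xi_k)+2h[\Phi(\Xi_\circ)-\Phi(\Xi_{k+1})]+2\kappa dh^2+\frac{2dh}N.$$

*The regret.* Direct computation gives $N\Phi(\Xi_\circ)=-\log w(u_*)$. For any $\Xi$, we bound $\bar U$ below by its infimum over the parameter and the mean, and apply the Gibbs variational principle on $H$:

$$N\Phi(\Xi)\ge-\log\int_H\sup_{\theta,a}\prod_n\rho_\theta(a+x_n)\,dx.$$

Thus $\Phi(\Xi_\circ)-\Phi(\Xi_{k+1})\le R_N/N$. Iterating,

$$\Delta(\Xi_K)\le e^{-hK}\Delta(\Xi_0)+2\kappa dh+2(R_N+d)/N.$$

By (14) and the triangle inequality, $\mathsf e_K\le\sqrt{\Delta(\Xi_K)}+\sqrt{2d/N}$ and $\sqrt{\Delta(\Xi_0)}\le\mathsf d_0+\sqrt{2d/N}$. The theorem follows on undoing the rescaling. ∎

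### B.2 Proof of Lemma 5

By affine invariance, we may assume that $\pi$ has mean zero and identity covariance. This changes $\lambda$ and $L$, but their values play no role below.

We then have $\sup\pi\le C$ (Kim and Samworth, 2016, Theorem 5). The density $w$ of Appendix B.1 also has identity covariance, so Chebyshev's inequality gives $\sup w\ge c$. It remains to bound the numerator in (8), which we denote by $\mathcal I$.

By joint convexity,

$$U(\theta,x)\ge V(z)+\langle\nabla V(z),x-z\rangle+\langle g(z),\theta\rangle.$$

Put $x=T(z)$, where $T$ takes finitely many values, and integrate against $\pi$. By (5), the parameter disappears from the right-hand side:

$$\int U(\theta,T(z))\,\pi(dz)\ge\pi(V)-d-\int\langle T(z),\nabla\pi(z)\rangle\,dz.\tag{16}$$

Similar above-tangent arguments appear in the theory of moment measures (Cordero-Erausquin and Klartag, 2015).

*The case $d=1$.* Let $z_i$ be the $i/N$-quantile of $\pi$, and let $x_{(1)}\le\dots\le x_{(N)}$ be the ordered coordinates of $x\in H$. Take $T=a+x_{(i)}$ on $(z_{i-1},z_i]$. Summation by parts in (16) gives

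$$\frac1N\sum_nU(\theta,a+x_n)\ge\pi(V)-1+\sum_{i=1}^{N-1}\pi(z_i)\,(x_{(i+1)}-x_{(i)}).$$

On each of the $N!$ ordering cones in $H$, the map from $x$ to its gaps has Jacobian $\sqrt N$. Hence

$$\mathcal I\le\frac{N!}{\sqrt N}\,e^{N-N\pi(V)}\prod_{i=1}^{N-1}\frac1{N\pi(z_i)}.$$

Bounding $\log\pi$ by its supremum on each quantile interval and using unimodality,

$$-N\pi(V)\le\log\sup\pi+\sum_{i=1}^{N-1}\log\pi(z_i).$$

Stirling's bound now gives $\mathcal I\le eN\sup\pi$, so $R_N\le\log N+C$.

*The case $d\ge2$.* Let $a_\theta$ minimize $U(\theta,\cdot)$, fix $x\ne a_\theta$, and let $v$ be the unit vector along $x-a_\theta$. The marginal of $\pi$ along $v$ has unit variance, so its density is at least $1/4$ at some point $t$.

In (16), take $T(z)=x$ if $\langle z,v\rangle>t$ and $T(z)=a_\theta$ otherwise. This yields

$$U(\theta,x)\ge\pi(V)-d+|x-a_\theta|/4.$$

Since $e^{-\pi(V)}\le\sup\pi\le C$, there is a $B$ depending only on $d$ such that

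$$\rho_\theta(a_\theta+u+x)\le\bar f(x):=Be^{-|x|/4}\qquad\text{for all }\theta,\ x\text{ and }|u|\le1.$$

Let $\mathcal F$ be the class of positive log-concave probability densities bounded by $\bar f$. Each translate $f$ in the last display has $\int f=Z_\theta\le1\le\int\bar f$. It is therefore dominated by a member of $\mathcal F$, namely $f^s\bar f^{1-s}$ for a suitable $s\in[0,1]$. Averaging over $u$ in the unit ball,

$$\sup_{\theta,a}\prod_n\rho_\theta(a+x_n)\le C\int_{\mathbb R^d}\sup_{f\in\mathcal F}\prod_nf(a'+x_n)\,da'.$$

Integrating over $H$ gives $\mathcal I\le CN^{-d/2}e^{\mathcal R_N(\mathcal F)}$, in the notation of (9). The following auxiliary estimate completes the proof. ∎

**Lemma 7.** *For $d\ge2$, $\mathcal R_N(\mathcal F)\le CN^{(d-1)/(d+1)}\log N$, with an additional factor $\sqrt{\log N}$ if $d=3$.*

**Proof.** Since $\mathcal R_N(\mathcal F)\le N\log\int\bar f$, we may take $N$ large. Suprema over subclasses of $\mathcal F$ can be restricted to countable subsets that are dense for locally uniform convergence, so they are measurable.

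*Reduction to an empirical process.* We use the perturbation bound of Hazan and Jaakkola (2012), with the Gumbel process of Maddison et al. (2014). Let $\mathcal P_1,\dots,\mathcal P_N$ be independent unit-rate Poisson processes on $\mathbb R^d\times(0,\infty)$. For $f\ge0$, set

$$T_n(f):=\inf_{(x,t)\in\mathcal P_n}\frac t{f(x)},\qquad G_n(f):=-\log T_n(f)-\gamma,$$

where $\gamma$ is Euler's constant. Then $T_n(f)$ is exponential with rate $\int f$, so $\mathbb EG_n(f)=\log\int f$. The location $x$ of the minimizing point has density $f/\int f$.

For $\mathcal F'\subseteq\mathcal F$, let

$$\Psi_i(x_1,\dots,x_i):=\mathbb E\sup_{f\in\mathcal F'}\Big[\sum_{n\le i}\log f(x_n)+\sum_{n>i}G_n(f)\Big].$$

Write $\log\int e^{\Psi_i}dx_i=\mathbb EG_i(e^{\Psi_i})$ and move the supremum over $\mathcal P_i$ inside the expectation defining $\Psi_i$. This shows that $\log\int e^{\Psi_i}dx_i\le\Psi_{i-1}$. By induction,

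$$\mathcal R_N(\mathcal F')\le\mathbb E\sup_{f\in\mathcal F'}\sum_nG_n(f).\tag{17}$$

*The case $d\ge3$.* Let $\tau:=\log(eN)$ and $F_n(f):=\max_{(x,t)\in\mathcal P_n}\log_+(\tau f(x)/t)$. Then

$$F_n(f)-\log\tau-\gamma-G_n(f)=\log_+(T_n(f)/\tau).$$

The right-hand side is non-negative, with mean at most $e^{-\tau}\le1/N$. Thus (17) gives

$$\mathcal R_N(\mathcal F)\le1+\mathbb E\sup_f\sum_n\big(F_n(f)-\mathbb EF_n(f)\big).$$

We symmetrize, and then apply Maurer's (2016) contraction inequality conditionally on the Poisson processes. It states that, inside an expected supremum, a Rademacher sum of $1$-Lipschitz functions of Euclidean vectors may be replaced by $\sqrt2$ times a Rademacher sum of all their coordinates. A maximum is $1$-Lipschitz, and only finitely many points satisfy $t<\tau\bar f(x)$. Hence, with independent signs $\varepsilon_{x,t}$,

$$\mathcal R_N(\mathcal F)\le1+2\sqrt2\;\mathbb E\sup_f\sum_{(x,t)\in\bigcup_n\mathcal P_n}\varepsilon_{x,t}\log_+\frac{\tau f(x)}t.$$

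As in Kur et al. (2019), we pass to level sets:

$$\log_+\frac{\tau f(x)}t=\int_0^B\mathbf 1\{t<\tau v\}\,\mathbf 1\{f(x)>v\}\,\frac{dv}v.$$

The set $\{f>v\}$ is convex and lies in the ball of radius $4\log(B/v)$. The points above this ball with $t<\tau v$ have i.i.d. uniform locations. Their number is Poisson with mean $n_v=CN\tau v\log^d(B/v)$.

For $n$ i.i.d. uniform points $x_i$ in a ball,

$$\mathbb E\sup_{\Omega\text{ convex}}\Big|\sum_{i\le n}\varepsilon_i\mathbf 1_\Omega(x_i)\Big|\le C\omega(n),\qquad\omega(n):=\begin{cases}\sqrt n\log(e+n),&d=3,\\ n^{(d-1)/(d+1)},&d\ge4.\end{cases}$$

This is the symmetrized form of the discrepancy bound in Kur et al. (2019, Lemmas 1 and 3). Since $\omega$ is concave,

$$\mathcal R_N(\mathcal F)\le1+C\int_0^B\omega(n_v)\frac{dv}v\le C\omega(N\tau),$$

which proves the claim for $d\ge3$.

*The case $d=2$.* Let $\mathsf h(l,u):=\|\sqrt u-\sqrt l\|_{L^2}$. Kim and Samworth (2016, Theorem 8) consider planar log-concave densities with mean in the unit ball and covariance in a fixed neighbourhood of the identity. They show that the $\epsilon$-bracketing entropy of this class for $\mathsf h$ is at most $C\epsilon^{-1}\log^{3/2}(1/\epsilon)$ for $\epsilon\le1/2$.

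The envelope $\bar f$ bounds the second moments and the marginal densities of members of $\mathcal F$. Their means are therefore bounded, and their covariances have eigenvalues in $[c,C]$. Finitely many affine images of the above class then cover $\mathcal F$, which consequently obeys the same entropy bound.

Let $[l,u]$ be a bracket containing a density, with $\mathsf h(l,u)\le\epsilon\le1/2$. Then $\int l\ge1/4$. Put $Q:=G_1(u)-G_1(l)\ge0$. If $Q>s$, the minimizing point for $\max\{u,e^sl\}$ lies in $\{u>e^sl\}$. Hence

$$\mathbb P(Q>s)\le4e^{-s}\int u\,\mathbf 1\{u>e^sl\}.$$

Integrating this tail bound,

$$2\,\mathbb E\big[e^{Q/2}-1-Q/2\big]\le4\int u(x)\int_0^{\log(u(x)/l(x))}(e^{-s/2}-e^{-s})\,ds\,dx=4\,\mathsf h(l,u)^2.$$

Thus the monotone map $f\mapsto G_1(f)/2$ turns $\epsilon$-brackets into $2\epsilon$-brackets for the Bernstein size $\|Z\|_{\mathrm B}^2:=2\,\mathbb E[e^{|Z|}-1-|Z|]$.

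We now use Lemma 3.4.3 of van der Vaart and Wellner (1996). For a centred class of Bernstein size at most $\delta$, it bounds the expected supremum of a sum of $N$ independent copies by

$$C\big(\sqrt N\,\mathcal J+\mathcal J^2/\delta^2\big),\qquad\mathcal J:=\int_0^\delta\sqrt{1+\log N_{[\,]}(s,\|\cdot\|_{\mathrm B})}\,ds.$$

Take $\epsilon:=N^{-1/3}\sqrt{\log N}$. Localizing as in Cesa-Bianchi and Lugosi (2001), split $\mathcal F$ into at most $\exp(CN^{1/3}\log N)$ classes $\mathcal F_j$, each contained in an $\epsilon$-bracket.

Fix $f_j\in\mathcal F_j$. The centred class $\{(G_1(f)-G_1(f_j))/2:f\in\mathcal F_j\}$ has size at most $\delta=2\epsilon$, and $\mathcal J\le CN^{-1/6}\log N$. By (17), $\mathcal R_N(\mathcal F_j)\le CN^{1/3}\log N$. The claim follows from $e^{\mathcal R_N(\mathcal F)}\le\sum_je^{\mathcal R_N(\mathcal F_j)}$. ∎

### B.3 Proof of Lemma 6

*Caps.* We use the packing of a ball by caps that underlies the statistical lower bounds of Kim and Samworth (2016).

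Let $\delta:=\eta N^{-2/(d+1)}$, where $\eta\le1/100$ will be chosen below. Until then, constants do not depend on $\eta$. Choose $m\asymp\delta^{-(d-1)/2}$ unit vectors $u_j$ at mutual distances at least $6\sqrt\delta$, and put

$$\Gamma_j:=\{x:\langle x,u_j\rangle>1-3\delta\}.$$

If $x\in\Gamma_j$ and $|x|\le1+\delta$, then $|x-u_j|^2<9\delta$. The sets $\Gamma_j$ are therefore disjoint within this ball, and

$$\sum_j\mathbf 1_{\Gamma_j}(x)\le\zeta(x):=\mathbf 1\{|x|>1-3\delta\}+m\,\mathbf 1\{|x|>1+\delta\}.\tag{18}$$

*The posterior.* Let $\psi$ and $\varphi$ be convex $C^2$ functions vanishing on $(-\infty,0]$. We take $\psi''(t)=\min\{t,1\}$ for $t\ge0$, and require $\varphi''\le2$ and $\varphi'=1$ on $[1,\infty)$. Note that $\psi(t)\ge(t-1)_+^2/2$. Also $(\psi')^2\le2\psi$, so $\psi'e^{-\psi}\le1$. Define

$$V_0(x):=\frac{|x|^2}2+\psi\Big(\frac{|x|-1}{\delta^{3/2}}\Big),\qquad\chi_j(x):=1+\frac{\langle x,u_j\rangle-1}\delta,\qquad V:=V_0+\sum_j\psi(\chi_j).$$

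The Hessian of the second term of $V_0$ is at most $\delta^{-3}\mathbf 1\{|x|>1\}I$.

Let $\nu\propto e^{-V_0}$ and $\pi\propto e^{-V}$. We have $|x|^2/2\le V_0\le V$ everywhere, and $V\le1$ on the unit ball. Both normalizing constants therefore lie in $[c,C]$, and

$$\nu(\zeta)\le C\delta+Cm\,e^{-(\delta^{-1/2}-1)^2/2}\le C\delta.\tag{19}$$

Put $\alpha_j:=\pi(\psi'(\chi_j))$ and $\sigma^2:=\sum_j\alpha_j$. The cap $\{|x|\le1,\ \chi_j\ge1/2\}$ has volume at least $c\delta^{(d+1)/2}$. On the other hand, $\psi'e^{-\psi}\le1$ gives $\alpha_j\le C\nu(\Gamma_j)$. By (18) and (19),

$$\alpha_j\ge c\delta^{(d+1)/2},\qquad\sigma^2\le C\delta.\tag{20}$$

*The model.* The parameter is $\theta=(s,\theta_1,\dots,\theta_m)$. Let $b:=\Lambda\sqrt m\,\delta^{-2}$, where $\Lambda\ge1$ will be chosen last. Up to an additive constant, define

$$U(\theta,x):=\frac{|\theta|^2}2+V_0(x)+\sum_{j=1}^m\Big[\psi\big(\chi_j(x)+b\theta_j\big)-\alpha_jb\theta_j+\alpha_j\,\varphi\big(b\theta_j-s/\sigma\big)\Big].$$

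This function is $C^2$ and $1$-strongly convex, and $U(0,\cdot)=V$. The choice of the $\alpha_j$ gives $\pi(g)=0$, so $\theta_*=0$. Using $\sum_j\alpha_j/\sigma^2=1$, its Hessian has norm at most

$$C(\delta^{-3}+m\delta^{-2}+b^2)\le C\Lambda^2\delta^{-(d+7)/2}.$$

This is the stated bound on $\kappa$ once $\eta$ and $\Lambda$ are fixed.

Writing $\varphi_j':=\varphi'(b\Theta_j-S/\sigma)\in[0,1]$, the parameter equations in (6) are

$$\dot S=-S+\frac1\sigma\sum_j\alpha_j\varphi_j',\qquad\dot\Theta_j=-\Theta_j+b\alpha_j(1-\varphi_j')-\frac bN\sum_n\psi'\big(\chi_j(X^n)+b\Theta_j\big).\tag{21}$$

We always have $\dot S\le\sigma-S$. If $S\le\sigma$ and $b\Theta_j\ge2$, then $\varphi'_j=1$ and $\dot\Theta_j<0$. The closed set $\{s\le\sigma,\ \max_jb\theta_j\le2\}$ is therefore forward invariant and carries the invariant law. On it, $\psi(\chi_j(x)+b\theta_j)$ vanishes for $x\notin\Gamma_j$. From now on we work at stationarity.

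*Many caps are empty.* Since $\langle x,u_j\rangle>0$ on $\Gamma_j$, the cap terms only push particles inwards:

$$\langle X^n,\nabla_xU(\Theta,X^n)\rangle\ge\langle X^n,\nabla V_0(X^n)\rangle.$$

The process $|X^n|^2$ has diffusion coefficient $\sqrt{8|X^n|^2}$. Its drift is at most $2d-2\langle X^n,\nabla V_0(X^n)\rangle$, which is a Lipschitz function of $|X^n|^2$. By the one-dimensional comparison theorem (Ikeda and Watanabe, 1989, Theorem VI.1.1), $|X^n|^2$ is stochastically dominated by the squared norm of the Langevin diffusion for $\nu$ started at the same point.

The function $\zeta$ increases with $|x|$. Letting $t\to\infty$ and using (19),

$$\mathbb E\zeta(X^n)\le\nu(\zeta)\le C\delta.\tag{22}$$

Let $E_j$ be the event that $\Gamma_j$ contains no particle. By (18) and (22),

$$\sum_j\mathbb P(E_j^c)\le CN\delta\le C\eta^{(d+1)/2}m.$$

We fix $\eta$ small enough that $\sum_j\mathbb P(E_j)\ge m/2$.

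*The parameters move slowly relative to $b$.* Itô's formula for $\bar U(\Xi)$ and stationarity give

$$\mathbb E|\dot\Theta|^2\le\frac1N\sum_n\mathbb E\operatorname{tr}\nabla_x^2U(\Theta,X^n).$$

On the invariant set, $\operatorname{tr}\nabla^2_xU\le d+2d\delta^{-3}\zeta$. Hence (22) yields $\mathbb E|\dot\Theta|^2\le C\delta^{-2}$, and

$$\frac1b\sum_j\mathbb E|\dot\Theta_j|\le\frac{C\sqrt m}{b\delta}=\frac{C\delta}\Lambda.\tag{23}$$

*The bias.* On $E_j$, the last term in (21) vanishes, so $\alpha_j\varphi_j'=\alpha_j-(\dot\Theta_j+\Theta_j)/b$. Elsewhere, $\alpha_j\varphi_j'\ge0$. Since $\Theta_j\le2/b$, in both cases

$$\alpha_j\varphi_j'\ge\alpha_j\mathbf 1_{E_j}-\frac{|\dot\Theta_j|}b-\frac2{b^2}.$$

Now use $\mathbb E\dot S=0$ in (21), together with (20) and (23):

$$\sigma\,\mathbb ES=\sum_j\alpha_j\mathbb E\varphi_j'\ge c\,m\,\delta^{(d+1)/2}-\frac{C\delta}\Lambda-\frac{2\delta^4}{\Lambda^2}.$$

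Since $m\delta^{(d+1)/2}\asymp\delta$, the right-hand side is at least $c\delta$ once $\Lambda$ is a large enough constant. Finally, $\sigma\le C\sqrt\delta$ gives $\mathbb ES\ge c\sqrt\delta\ge c_dN^{-1/(d+1)}$. ∎
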